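# How Many Moments Are Needed? Sharp Dimension Thresholds for the Distribution of Maximum Spurious Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum spurious correlation is the largest sample correlation between pure noise and a linear combination of $s$ out of $p$ covariates. Fan, Shao and Zhou approximated its distribution for sub-Gaussian data, and expected exponential moments to be indispensable once $\log p$ is a power of the sample size $n$. Are they? If not, how many moments are needed? We answer these questions for standardized noise with tails $O(e^{-x^2/(2\kappa)})$. The covariates are independent of the noise, their variance inflation factors are at most $V$, and their standardized $s$-sparse combinations have tails $O(x^{-q})$ with $q>2$. Let $\nu=\max(1,\kappa V)$ and $s=n^{o(1)}$. If $q>2\nu$, the Gaussian approximation holds for $\log p\le n^c$ whenever $c<\min(1/3,\,1-2\nu/q)$. If $q<2\nu$, it holds for $p\le n^d$ whenever $d<\nu(q-2)/(2\nu-2)$. Examples with $s=1$ show that neither exponent can be increased: just beyond it, the Kolmogorov distance can tend to one. In particular, collinearity raises the number of moments required, even for Gaussian noise. For $q>2\nu$, the approximation extends to model sizes that grow as a small power of $n$. The same sufficient conditions, with $V$ in place of $\nu$, give consistency of the multiplier bootstrap.

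*Keywords:* High dimension, spurious correlation, heavy tails, variance inflation, bootstrap, phase transition.

## 1. Introduction

A search through many covariates will fit almost any response well. Fan, Shao and Zhou (2018), henceforth FSZ, proposed to judge such a fit against the maximum spurious correlation
$$
\hat R_n(s,p)=\max_{|S|=s}\ \max_{\boldsymbol\alpha}\ \widehat{\mathrm{corr}}_n(\varepsilon,\boldsymbol\alpha^{\rm T}\mathbf X_S),
$$
where the noise $\varepsilon$ is independent of $\mathbf X\in\mathbb R^p$. For sub-Gaussian data and a well-conditioned covariance, they proved Gaussian and bootstrap approximations when $s\log(pn)=o(n^{1/7})$. Their Remark 3.3 identifies $1/3$ as the best exponent one could hope for. It also records the belief that polynomial moments cannot support any range $\log p\asymp n^c$. Under fourth moments, their supplement gives the range $s\log p=o(\log n)$.

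An example shows what happens between these extremes. Let $s=1$, let the covariates be independent $t_q$ variables, and let the noise be the mixture $0.9N(0,1)+0.1N(0,9)$. By the results below:

- for $q=8$, the Gaussian approximation holds for $p$ up to about $n^{15/4}$ and fails just beyond;
- for $q=12$, it holds for $\log p$ up to about $n^{1/6}$ and fails just beyond;
- for $q=15$, it holds for $\log p\le n^c$ with every $c<1/3$.

Exactly the same numbers arise for Gaussian noise when the covariates form suitable blocks with correlation $0.8$. What do the two models have in common?

The answer is the product $\kappa V$, where $\kappa$ describes the tail of the noise and $V$ bounds the variance inflation factors. It equals $5$ in both models. Informally, one entry of size about $(n/\log p)^{1/2}$ lets a covariate fit the largest noise value exactly. This adds about $2\kappa\log n$ to its explained sum of squares. As many as $n^{\kappa V}$ covariates may trail the best one by less than that amount, and each has such an entry with probability about $(n^{-1}\log p)^{q/2}$. Outliers should therefore matter when
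$$
n^{\kappa V}(n^{-1}\log p)^{q/2}\gg1. \tag{1.1}
$$
We construct examples in which they do. We also prove a matching positive result, which allows dependent covariates and a diverging $s$.

The belief in FSZ rests on Shao and Zhou (2014), who showed that exponential moments are necessary for the largest correlation among *all pairs* of variables. Fan and Zhou (2016) extended the theory of FSZ to other losses, and Delaigle and Hall (2012) studied the effect of heavy tails on variable ranking. For ordinary sums with light tails, Chernozhukov, Chetverikov, Kato and Koike (2026) reached the exponent $1/3$ under arbitrary covariance. Their polynomial-moment bounds involve moments of $|\mathbf X|_\infty$, which grow as a power of $p$ in the example above.

For maxima of self-normalized sums, Su and Zhao (2026) and Chernozhukov and Chetverikov (2026) need only marginal moments. Under any fixed correlation gap, three moments allow $\log p=o(n^{1/3})$. Those results normalize by $(\sum_i\varepsilon_i^2X_{ij}^2)^{1/2}$, and cover neither Pearson correlations nor best subsets. For the Pearson correlation we find that $3\max(1,\kappa V)$ takes the place of $3$. The closest earlier example is Proposition 3.4 of Wu, Guo and Zhou (2026). There, with $p=n^4$, isolated large entries make bootstrap coordinates nearly equal to single multipliers. Part (b) of our Theorem 4.1 uses the same mechanism.

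The main difficulty in the positive result is that the data cannot be truncated. When $\log p=n^c$, every observation may contain entries larger than any power of $n$, and the sample covariance matrix need not be consistent even on its diagonal. We use two tools instead. One is a bound on how many variables take part in nearly optimal Gaussian models, in which $V$ gives the exponential rate. The other is a smooth maximum that is stable under outliers in all other variables.

Section 2 gives the conditions. Section 3 states the approximation theorems, and Section 4 the matching lower bounds. Section 5 draws consequences for inference. The approximation theorems are proved in Section 6, and the remaining proofs are in the appendices.

## 2. Statistics, conditions, and notation

Let $(\varepsilon_i,\mathbf X_i)$, $i\le n$, be i.i.d. copies of $(\varepsilon,\mathbf X)$, with $\varepsilon$ independent of $\mathbf X$. Let $1\le s<p$, and let $\mathcal S$ be the family of $s$-element subsets of $[p]=\{1,\dots,p\}$. Write $\mathrm{RSS}_S$ for the residual sum of squares when the noise is regressed on an intercept and the covariates in $S$. With the convention $0/0=0$,
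$$
n\hat R_n^2(s,p)=\hat\sigma^{-2}\max_{S\in\mathcal S}W_S,\qquad W_S=\mathrm{RSS}_\emptyset-\mathrm{RSS}_S,\qquad \hat\sigma^2=\mathrm{RSS}_\emptyset/n. \tag{2.1}
$$

The distributions may vary with $n$, but the constants $\kappa>0$, $q>2$, $V\ge1$ and $K$ below are fixed.

**Condition 2.1.** $\mathbb E\varepsilon=0$, $\mathbb E\varepsilon^2=1$, and $\mathbb P(|\varepsilon|>x)\le Ke^{-x^2/(2\kappa)}$ for all $x>0$.

**Condition 2.2.** $\mathbb E\mathbf X=\mathbf 0$, and $\boldsymbol\Sigma=\mathbb E\mathbf X\mathbf X^{\rm T}$ is a nonsingular correlation matrix with $\max_j(\boldsymbol\Sigma^{-1})_{jj}\le V$. Moreover, $\mathbb P(|\boldsymbol\alpha^{\rm T}\mathbf X|>x)\le Kx^{-q}$ for all $x>0$ and all $\boldsymbol\alpha$ with at most $s$ nonzero entries and $\boldsymbol\alpha^{\rm T}\boldsymbol\Sigma\boldsymbol\alpha=1$.

The number $(\boldsymbol\Sigma^{-1})_{jj}$ is the variance inflation factor of $X_j$. No other restriction is placed on the dependence among the covariates. Gaussian noise satisfies Condition 2.1 with $\kappa=1$, and bounded noise satisfies it for every $\kappa$ with a suitable $K$.

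For $\mathbf Z\sim N(\mathbf 0,\boldsymbol\Sigma)$, put $Q_S=\mathbf Z_S^{\rm T}\boldsymbol\Sigma_{SS}^{-1}\mathbf Z_S$. The Gaussian counterpart of $\sqrt n\hat R_n$ in FSZ is $R^*=\max_{S\in\mathcal S}Q_S^{1/2}$, and the approximation error is
$$
\rho_n=\sup_t\big|\mathbb P(\sqrt n\hat R_n\le t)-\mathbb P(R^*\le t)\big|.
$$
Here and below the arguments $(s,p)$ are omitted. We write $L=\log(pn)$ and $\nu=\max(1,\kappa V)$. The standard normal tail function is $\bar\Phi$, and $|\cdot|$ is the Euclidean norm.

## 3. Distributions of maximum spurious correlations under polynomial tails

### 3.1. Gaussian approximation

Define
$$
\omega_n(\nu)=\Big(\frac{s^7L^3}{n}\Big)^{1/2}+s^3\min\big(n^\nu,\ np^{1-1/\nu}\big)\Big(\frac{s^5L}{n}\Big)^{q/2}.
$$
The second term is the rigorous form of (1.1).

**Theorem 3.1.** *Let Conditions 2.1 and 2.2 hold. For every $a>0$ there are $a',C>0$, depending only on $(a,q,\kappa,V,K)$, such that $\omega_n(\nu)\le n^{-a}$ implies $\rho_n\le Cn^{-a'}$.*

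Substitution into $\omega_n(\nu)$ gives the following ranges.

**Corollary 3.1.** *Under Conditions 2.1 and 2.2, $\rho_n\to0$ in each of these cases.*

*(i) $q>2\nu$, $s=n^{o(1)}$ and $\log p\le n^c$, where*
$$c<c^*:=\min\Big(\frac13,\ 1-\frac{2\nu}{q}\Big).$$

*(ii) $q\le2\nu$, $s=n^{o(1)}$ and $p\le n^d$, where*
$$d<d^*:=\frac{q/2-1}{1-1/\nu}.$$

*(iii) $q>2\nu$ and $s\log(pn)\le n^c$, where $c<\min\{1/7,\ (q-2\nu)/(5q+6)\}$.*

**Remark 3.1.** Part (i) refutes the belief in Remark 3.3 of FSZ as far as the covariates are concerned. It reaches every exponent below $1/3$ once $q\ge3\nu$. Part (iii) gives every exponent below their $1/7$ once $q\ge7\nu+3$. We do require bounded variance inflation, whereas FSZ use only a sparse condition number. Section 4 shows that some such requirement is unavoidable under polynomial tails. The powers of $s$ in $\omega_n$ are not claimed to be optimal.

### 3.2. Bootstrap approximation

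Let $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$ be standard normal and independent of the data. The multiplier bootstrap statistic $R_n^{\rm MB}$ of FSZ equals $\max_SW_S^{1/2}$, computed with $\boldsymbol\xi$ in place of the noise. Its corrected version is $R_n^{\rm CMB}=\sqrt n\,R_n^{\rm MB}/|\boldsymbol\xi|$.

**Theorem 3.2.** *Let Condition 2.2 hold, and let $\omega_n(V)\le n^{-a}$ for some $a>0$. Then*
$$
\sup_t\big|\mathbb P(R_n^{\rm MB}\le t\mid\mathbf X_1,\dots,\mathbf X_n)-\mathbb P(R^*\le t)\big|\to0
$$
*in probability. The same holds for $R_n^{\rm CMB}$.*

## 4. Sharpness of the thresholds

All our examples use $p=mN$ covariates in $m$ blocks of size $N$:
$$
X_{(k,j)}=\sqrt{1-\lambda}\,\zeta_k+\sqrt\lambda\,U_{kj},\qquad k\le m,\quad j\le N,\quad \lambda=1/V. \tag{4.1}
$$
The $\zeta_k$ are standard normal, the $U_{kj}$ are copies of a variable $U$ with mean zero and variance one, and all are independent. For $V=1$ the covariates are i.i.d. Unless stated otherwise, $U$ has the standardized $t_q$ distribution. Condition 2.2 then holds with a fixed $K$; see Appendix B.

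A fixed standardized noise law has *tail constant* $\kappa\in(0,\infty]$ if $-x^{-2}\log\mathbb P(|\varepsilon|>x)\to1/(2\kappa)$. For each finite $\kappa$, a suitable mixture of $N(0,\kappa)$ and a symmetric two-point law has tail constant $\kappa$ and satisfies Condition 2.1. Laplace and Student noise have $\kappa=\infty$.

**Theorem 4.1.** *In each of the following cases there are $\eta>0$ and numbers $t_n\le\sqrt n$ such that*
$$
\mathbb P(R^{*2}\le t_n)\to1\quad\text{and}\quad\mathbb P(n\hat R_n^2\ge t_n+\eta\log n)\to1. \tag{4.2}
$$
*In particular, $\rho_n\to1$.*

*(a) The noise has tail constant $\kappa$ with $1<\kappa V<\infty$, and $N=\lceil\exp(n^c)\rceil$ with*
$$\max(0,\,1-2\kappa V/q)<c<\min(1/3,\,1-2/q).$$
*Either $V>1$, $s=1$ and $m=\lceil\exp(n^c/\log n)\rceil$, or $V=1$ and $s=m=n^{o(1)}$.*

*(b) The noise has tail constant $\kappa$ with $q<2\kappa V\le\infty$, $s=m=1$, and $N=\lceil n^d\rceil$ with $d^*<d<\kappa V$.*

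*(c) $s=m=V=1$, both $U$ and $\varepsilon$ have fixed bounded standardized laws with positive third moments, and $N=\lceil\exp(n^c)\rceil$ with $1/3<c<1/2$.*

*(d) $s=m=V=1$, $q<3$, the noise has a certain three-point law depending only on $q$, and $N=\lceil\exp(n^c)\rceil$ with $1-2/q<c<(q-2)/(q-1)$.*

Hence, for every $(q,\kappa,V)$ with $q\ne2\nu$ and all large enough $K$, the exponents $c^*$ and $d^*$ are the best possible under Conditions 2.1 and 2.2:

| Tail index | Critical dimension | Example |
|---|---|---|
| $2<q<2\nu$ | $p=n^{d^*}$ | (b) |
| $2\nu<q<3\nu$ | $\log p=n^{1-2\nu/q}$ | (a) if $\nu>1$, (d) if $\nu=1$ |
| $q\ge3\nu$ | $\log p=n^{1/3}$ | (c) |

**Remark 4.1.** For Gaussian noise and any $q$, taking $V>q/2$ in (b) destroys the approximation in polynomial dimension. So does Laplace or Student noise with independent $t_q$ covariates. The belief of FSZ is thus correct if the noise and the covariates are both given polynomial tails. Case (c) is the familiar skewness barrier [Shao and Zhou (2014)], included to complete the table.

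**Remark 4.2.** We do not determine the behavior at the critical exponents or the threshold at $q=2\nu$. Sharpness of the dependence on $V$ is proved only for $s=1$.

## 5. Applications to inference on spurious discoveries

FSZ regard a fit as better than chance when it exceeds a bootstrap quantile. For $s=1$, the same comparison gives their test of exogeneity with observed noise. Fix $\alpha\in(0,1)$, and let $\hat q_\alpha$ be the conditional upper $\alpha$-quantile of $R_n^{\rm MB}$ or $R_n^{\rm CMB}$. The probability that pure noise passes the test is $\alpha_n=\mathbb P(\sqrt n\hat R_n>\hat q_\alpha)$.

**Corollary 5.1.**

*(i) If Conditions 2.1 and 2.2 hold and $\omega_n\big(V\max(1,\kappa)\big)\le n^{-a}$ for some $a>0$, then $\alpha_n\to\alpha$.*

*(ii) In every case of Theorem 4.1 with $s=V=1$, $\alpha_n\to1$.*

*(iii) Take the design of Theorem 4.1(a) for $\kappa=1<V$, but let the noise be a symmetric random sign. Then $\rho_n\to0$ and $\alpha_n\to0$.*

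Beyond the threshold, the procedure may therefore declare pure noise a discovery almost always. In (iii) the Gaussian approximation is valid, and it is the Gaussian multipliers that find the outliers.

## 6. Proofs

We assume $\omega_n(\nu)\le n^{-a}$, so that $s^7L^3\le n$. Fix $0<\delta<\min(1/21,\,q-2)$, to be chosen at the end. Constants $C$ may depend on $(\delta,q,\kappa,V,K)$, and $n$ is large in terms of these. The constant $C_0$ depends only on $(q,\kappa,V)$. Both may change from line to line.

Put $\bar q=3$ if $q>3$, and $\bar q=q-\delta$ otherwise. Standardized $s$-sparse combinations of $\mathbf X$ then have bounded moments of order $\bar q$. After enlarging $K$, the law $N(\mathbf 0,\boldsymbol\Sigma)$ also satisfies Condition 2.2.

### 6.1. Technical lemmas

These lemmas are proved in Appendix A. For $|J|\le s$, let $M_J=\max\{Q_S:S\in\mathcal S,\ S\supseteq J\}$, and put $M=M_\emptyset=R^{*2}$. The first lemma is the source of the constant $V$ in the thresholds. For other work on near-maximizers of Gaussian processes, see Ding, Eldan and Zhai (2015).

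**Lemma 6.1.** *For $\beta>V/2$ there is a constant $C_1$, depending only on $(\beta,V)$, such that*
$$
\sum_{|J|=k}\mathbb E\,e^{\beta(M_J-M)}\le(C_1s^2)^k,\qquad 0\le k\le s.
$$

**Lemma 6.2.** *For all $t$ and all $x>0$, $\mathbb P(t\le M\le t+x)\le x/2+\sqrt x$.*

Next put
$$
\beta=(1+2\delta)V/2,\qquad\theta=sn^{2\delta},\qquad w=s^{-2}n^{-2\delta}.
$$
For $W\in\mathbb R^{\mathcal S}$, define
$$
T_J(W)=\sum_{S\in\mathcal S,\,S\supseteq J}e^{\theta W_S},\qquad\Psi(W)=\sum_{|J|\le s}w^{|J|}\,T_J(W)^{\beta/\theta},
$$
$$
F(W)=\beta^{-1}\log\Psi(W),\qquad\underline F(W)=\delta^{-1}\{F((1+\delta)W)-F(W)\}.
$$
The nested form resembles the one-step Parisi functional of spin glass theory. The sum over $J$ records what would happen if the variables in $J$ were forced into the model.

**Lemma 6.3.**

*(i) We have $\underline F(W)\le\max_SW_S\le F(W)$, and both $F$ and $\underline F$ are $C$-Lipschitz for $|\cdot|_\infty$. With probability at least $1-Cn^{-\delta}$, the vector $Q=(Q_S)_{S\in\mathcal S}$ satisfies $F(Q)-\underline F(Q)\le Cn^{-\delta}$.*

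*(ii) We have $\sum_S|\partial_SF|=1$ and $\sum_{S,S'}|\partial_S\partial_{S'}F|\le2\theta$. For each $W$ there is a probability vector $\pi$ such that, if $|\widetilde W-W|_\infty\le2/\theta$, then for all $\Delta\in\mathbb R^{\mathcal S}$,*
$$
|D^kF(\widetilde W)[\Delta,\dots,\Delta]|\le C\theta^{k-1}\sum_S\pi_S|\Delta_S|^k,\qquad k=1,2,3.
$$

*(iii) For each $W$ there are $\mu_1,\dots,\mu_p\ge0$ with $\sum_j\mu_j\le2s/w$ and the following property. Let $B\subseteq[p]$, $x\ge0$ and $\bar\Delta_S=\Delta_S1\{S\cap B=\emptyset\}$. If $\max_S\Delta_S\le x$ and $|\bar\Delta|_\infty\le2$, then*
$$
1\wedge|F(W+\Delta)-F(W+\bar\Delta)|\le C\sum_{j\in B}\big(1\wedge e^{\beta x}\mu_j\big).
$$

**Lemma 6.4.**

*(i) Consider $n-1$ independent observations whose noise satisfies Condition 2.1 and is independent of the covariates. Let each covariate vector have either the law of $\mathbf X$ or the law $N(\mathbf 0,\boldsymbol\Sigma)$. Let $G_S$ be the Gram matrix, and $\hat{\mathbf b}_S$ the least-squares coefficient, for the regressors $\mathbf v_S=(1,\boldsymbol\Sigma_{SS}^{-1/2}\mathbf X_S)$. With probability at least $1-Cn^{-2}$,*
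$$
G_S\succeq(n/2)\mathbf I\quad\text{and}\quad|\hat{\mathbf b}_S|^2\le CsL/n\qquad\text{for all }S\in\mathcal S\cup\{\emptyset\}. \tag{6.1}
$$

*(ii) Let $W$ and $W'$ be computed as in (2.1) from one Gaussian design and two independent noise samples. There are independent copies $Q,Q'$ of $(Q_S)$ such that $|W-Q|_\infty+|W'-Q'|_\infty\le C(sL)^{3/2}n^{-1/2}$ with probability at least $1-C/n$.*

### 6.2. Proof of Theorem 3.1

We replace the covariate vectors by Gaussian ones, one at a time. This is Lindeberg's method with a smooth maximum; compare Chatterjee (2006) and Chernozhukov, Chetverikov and Kato (2013). To treat the bootstrap as well, we carry a second, independent noise sample.

Let $\mathbf W=(W,W')$ collect the vectors (2.1) for the two noise samples and the same design. We will show that, uniformly in $t,t'\le\infty$,
$$
\big|\mathbb P(\max W\le t,\ \max W'\le t')-\mathbb P(M\le t)\,\mathbb P(M\le t')\big|\le Cn^{-\delta/2}. \tag{6.2}
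$$

***Step 1: Test functions.*** Let $H$ be $F$ or $\underline F$. Let $g_1,g_2$ take values in $[0,1]$, with $k$th derivatives bounded by $Cn^{k\delta}$ for $k\le3$. Put $\Xi(\mathbf W)=g_1(H(W))\,g_2(H(W'))$.

This is a smooth function of the values of $F$ at the four points $W$, $W'$, $(1+\delta)W$ and $(1+\delta)W'$. By Lemma 6.3(ii),
$$
\sum_k|\partial_k\Xi|\le Cn^{3\delta},\qquad\sum_{k,l}|\partial_k\partial_l\Xi|\le Cn^{3\delta}\theta, \tag{6.3}
$$
where $k$ and $l$ run over two copies of $\mathcal S$. Average the four probability vectors of that lemma into one vector $\pi$, which depends only on $\mathbf W$. The chain rule and Hölder's inequality give, for $|\Delta|_\infty\le1/\theta$,
$$
\Big|\Xi(\mathbf W+\Delta)-\Xi(\mathbf W)-D\Xi[\Delta]-\tfrac12D^2\Xi[\Delta,\Delta]\Big|\le Cn^{3\delta}\theta^2\sum_k\pi_k|\Delta_k|^3. \tag{6.4}
$$

***Step 2: Adding one observation.*** Condition on all observations but one, and suppose that (6.1) holds for both noise samples. From now on, $\mathbf W$ is computed from these $n-1$ observations. The remaining observation $(\varepsilon,\varepsilon',\mathbf x)$ changes it to $\mathbf W+\Delta$. Here $\mathbf x$ has the law of $\mathbf X$ or is Gaussian.

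Consider an index $k$ with set $S$ and noise $\varepsilon$; the other copy is treated in the same way. Let $\mathbf v_S$ be formed from $\mathbf x$, and put $y_S=\hat{\mathbf b}_S^{\rm T}\mathbf v_S$ and $h_S=\mathbf v_S^{\rm T}G_S^{-1}\mathbf v_S$. By the least-squares updating formula [Plackett (1950)], $\mathrm{RSS}_S$ increases by $(\varepsilon-y_S)^2/(1+h_S)$. Hence
$$
\Delta_k=f_S-f_\emptyset,\qquad f_S=\varepsilon^2-\frac{(\varepsilon-y_S)^2}{1+h_S}=\frac{2\varepsilon y_S-y_S^2+\varepsilon^2h_S}{1+h_S}. \tag{6.5}
$$
Note that $f_S\le\varepsilon^2$, however large $\mathbf x$ is.

Define
$$
\Delta_k^{(1)}=2\varepsilon(y_S-y_\emptyset),\qquad\Delta_k^{(2)}=\varepsilon^2(h_S-h_\emptyset)-y_S^2+y_\emptyset^2,
$$
$$
\varrho_k=4(1+|\varepsilon|)\big(|y_S|+|y_\emptyset|+h_S^{1/2}+h_\emptyset^{1/2}\big).
$$
Then $|\Delta_k^{(1)}|\le\varrho_k$ and $|\Delta_k^{(2)}|\le\varrho_k^2$. If $\varrho_k\le1$, we also have $|\Delta_k-\Delta_k^{(1)}-\Delta_k^{(2)}|\le\varrho_k^3$. By (6.1) and Condition 2.2, $\mathbb E|y_S|^{\bar q}\le C(sL/n)^{\bar q/2}$ and $\mathbb Eh_S^{\bar q/2}\le C(s/n)^{\bar q/2}$. Therefore
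$$
A_1:=\theta^{\bar q-1}\max_k\mathbb E\varrho_k^{\bar q}\le C\theta^{\bar q-1}(sL/n)^{\bar q/2}\le Cn^{C_0\delta-1}\omega_n(\nu). \tag{6.6}
$$
The last step uses the first term of $\omega_n$ if $q>3$, and the second if $q\le3$.

***Step 3: Outliers.*** Put
$$
u^2=2\kappa(1+4\delta)\log n,\qquad\tau=n^{-3\delta}\{n/(s^5L)\}^{1/2},\qquad B=\{j:|x_j|>\tau\}.
$$
Since $s^5L\le n^{5/7}$, we have $\tau\ge1$. Let $\mathcal E=\{|\varepsilon|\vee|\varepsilon'|\le u\}$, $\mathcal E_k=\mathcal E\cap\{S\cap B=\emptyset\}$ and $\bar\Delta_k=\Delta_k1_{\mathcal E_k}$. Then
$$
A_2:=\max_k\mathbb P(\mathcal E_k^{\rm c})\le2Kn^{-1-4\delta}+Ks\tau^{-q}. \tag{6.7}
$$
The diagonal entries of $\boldsymbol\Sigma_{SS}^{-1}$ are at most $V$. On $\mathcal E_k$ we thus have $|\mathbf v_S|^2\le1+Vs^2\tau^2$, so that $\theta\varrho_k\le Cun^{-\delta}\le1/3$. It follows that $|\bar\Delta|_\infty\le1/\theta$.

On $\mathcal E$, (6.5) gives $\Delta_k\le\varepsilon^2+1$ for every $S$. Apply Lemma 6.3(iii) at the four points of Step 1. The weights $\mu_j$ are fixed by the conditioning, $B$ is independent of the noise, and $\mathbb P(j\in B)\le K\tau^{-q}$. Hence
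$$
\mathbb E\big[|\Xi(\mathbf W+\Delta)-\Xi(\mathbf W+\bar\Delta)|;\mathcal E\big]\le Cn^\delta\tau^{-q}\frac sw\,\mathbb E\big[p\wedge e^{(1+\delta)\beta\varepsilon^2};\,|\varepsilon|\le u\big].
$$
Let $\Lambda=e^{\varepsilon^2/(2\kappa)}$, so that $\mathbb P(\Lambda>x)\le K/x$. On $\{|\varepsilon|\le u\}$ we have $\Lambda\le n^{1+4\delta}$ and
$$
p\wedge e^{(1+\delta)\beta\varepsilon^2}\le n^{C_0\delta}(p\wedge\Lambda^\nu)\le n^{C_0\delta}\Lambda\,\big(p^{1-1/\nu}\wedge\Lambda^{\nu-1}\big).
$$
Since $\mathbb E[\Lambda;\Lambda\le n^{1+4\delta}]\le C\log n$, we obtain
$$
\mathbb E|\Xi(\mathbf W+\Delta)-\Xi(\mathbf W+\bar\Delta)|\le A_2+Cn^{C_0\delta-1}\omega_n(\nu). \tag{6.8}
$$

***Step 4: Matching two moments.*** On $\mathcal E_k^{\rm c}$, use $\varrho_k+\varrho_k^2\le2+2\varrho_k^{\bar q}$. Together with Step 2, this gives
$$
\mathbb E|\bar\Delta_k-\Delta_k^{(1)}-\Delta_k^{(2)}|\le C(A_1+A_2).
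$$
Next let $\varrho=\varrho_k\vee\varrho_l$. The quantity $|\bar\Delta_k\bar\Delta_l-\Delta_k^{(1)}\Delta_l^{(1)}|$ is at most $C\varrho^3\le C\varrho^{\bar q}$ on $\mathcal E_k\cap\mathcal E_l$. Off that event, it is at most $\varrho^2\le\theta^{-2}+\theta^{\bar q-2}\varrho^{\bar q}$. Thus
$$
\theta\,\mathbb E|\bar\Delta_k\bar\Delta_l-\Delta_k^{(1)}\Delta_l^{(1)}|\le C(A_1+A_2).
$$
Also $\theta^2\mathbb E|\bar\Delta_k|^3\le CA_1$. By (6.3) and (6.4), $\mathbb E\,\Xi(\mathbf W+\bar\Delta)$ lies within $Cn^{3\delta}(A_1+A_2)$ of
$$
\Xi(\mathbf W)+\mathbb E\,D\Xi[\Delta^{(1)}+\Delta^{(2)}]+\tfrac12\,\mathbb E\,D^2\Xi[\Delta^{(1)},\Delta^{(1)}].
$$
This expression depends on the law of $\mathbf x$ only through its mean and covariance.

Now sum over the $n$ replacements, using (6.6)–(6.8) and Lemma 6.4(i). The expectations of $\Xi$ under the original and the Gaussian design differ by at most $Cn^{-\delta}+Cn^{C_0\delta}\omega_n(\nu)$. Choose $\delta\le a/(C_0+1)$, so that this is at most $Cn^{-\delta}$.

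***Step 5: Conclusion.*** Take $H=\underline F$ and $1_{(-\infty,t]}\le g_1\le1_{(-\infty,t+n^{-\delta}]}$, and choose $g_2$ likewise for $t'$. Step 4 and Lemmas 6.3(i) and 6.4(ii) give
$$
\mathbb P(\max W\le t,\ \max W'\le t')\le\mathbb P(M\le t+Cn^{-\delta})\,\mathbb P(M\le t'+Cn^{-\delta})+Cn^{-\delta}.
$$
Taking $H=F$ and shifting $g_1,g_2$ to the left gives the corresponding lower bound. Lemma 6.2 yields (6.2).

By (6.2) and a union bound for $M$, we have $\max W\le CsL$ with probability at least $1-Cn^{-\delta/2}$. By Bernstein's inequality, $|\hat\sigma^2-1|\le C(L/n)^{1/2}$ with probability at least $1-C/n$. On these events, division by $\hat\sigma^2$ changes $\max W$ by at most $C\omega_n(\nu)$. One more use of Lemma 6.2 proves the theorem with $a'=\delta/2$. ∎

### 6.3. Proof of Theorem 3.2

Apply (6.2) to Gaussian noise, for which $\nu=V$. Let $\hat G(t)$ be the conditional probability of $\{\max W\le t\}$ given the design, and let $G(t)=\mathbb P(M\le t)$. The choices $t'=\infty$ and $t'=t$ control $\mathbb E\hat G(t)$ and $\mathbb E\hat G(t)^2$. Hence
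$$
\sup_t\mathbb E\{\hat G(t)-G(t)\}^2\le Cn^{-\delta/2}.
$$
The function $G$ is continuous. Applying this bound at finitely many quantiles of $G$, and using monotonicity between them, gives the assertion for $R_n^{\rm MB}$.

The squares of $R_n^{\rm MB}$ and $R_n^{\rm CMB}$ differ by $O_{\mathbb P}(sL/\sqrt n)=o_{\mathbb P}(1)$. Markov's inequality and Lemma 6.2 give the assertion for $R_n^{\rm CMB}$. ∎

## Appendix A. Proofs of Lemmas 6.1–6.4

### A.1. Proof of Lemma 6.1

Fix $J$ with $|J|=k<s$, and fix $j\notin J$. Condition on all coordinates of $\mathbf Z$ except $z=Z_j$. The conditional law of $z$ is $N(\mu,v)$ with $v\ge1/V$; call its density $\varphi$. For $j\notin T$,
$$
Q_{T\cup\{j\}}=Q_T+(z-\mu_T)^2/v_T,\qquad 1/V\le v_T\le1, \tag{A.1}
$$
where $\mu_T$ and $v_T$ are the conditional mean and variance of $Z_j$ given $\mathbf Z_T$.

Write $f(z)=M_{J\cup\{j\}}$. By (A.1), $f(z)-z^2$ is convex, and $M^{1/2}$ is a $V^{1/2}$-Lipschitz function of $z$. Let $M^-$ and $M_J^-$ be the maxima that define $M$ and $M_J$, restricted to sets without $j$. They do not depend on $z$. The set
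$$
I=\{z:\ M=M^-,\ M_J=M_J^-\}
$$
is empty or is an interval $[z_1,z_2]$ of length at most $2\sqrt{M^-}$.

Let $\mathcal A_j=\{Z_j\notin I\}$. On $\mathcal A_j$, the index $j$ lies in every maximizer of $M$ or in every maximizer of $M_J$. Consequently,
$$
\sum_{j\notin J}1_{\mathcal A_j}\le2s. \tag{A.2}
$$

We compare the contribution of $I$ with that of its complement. We may suppose that $z_1<z_2$ and, by symmetry, that $\varphi(z_2)\ge\varphi(z_1)$. Since $v\ge1/V$, the function $(V/2)f+\log\varphi$ is convex. Since $f\le M_J^-$ on $I$, it follows that
$$
e^{(V/2)(f-M_J^-)}\varphi\le\varphi(z_2)\qquad\text{on }I.
$$

Let $Q^\circ$ be the maximum of $Q_T$ over sets $T\supseteq J$ of size $s-1$ without $j$. Put $D=M_J^--Q^\circ\ge0$ and $\eta=\beta-V/2$. By (A.1), $f\ge Q^\circ$ and $|f'|\ge2(f-Q^\circ)^{1/2}$ almost everywhere. Changing variables on the two monotone branches of $f$ gives
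$$
\int_Ie^{\eta(f-M_J^-)}\,dz\le\int_0^De^{\eta(y-D)}y^{-1/2}\,dy\le C(1+D)^{-1/2}.
$$
Hence
$$
\int_Ie^{\beta(f-M)}\varphi\,dz\le C(1+D)^{-1/2}\,e^{\beta(M_J^--M^-)}\varphi(z_2). \tag{A.3}
$$

The inequality $\varphi(z_2)\ge\varphi(z_1)$ implies $z_2-\mu\le\sqrt{M^-}$. So for $0<z-z_2\le(1+M^-)^{-1/2}$ we have
$$
\varphi(z)\ge e^{-3V/2}\varphi(z_2),\qquad M\le M^-+3V,\qquad M_J\ge M_J^-.
$$
Therefore
$$
\int_{I^{\rm c}}e^{\beta(M_J-M)}\varphi\,dz\ge C^{-1}(1+M^-)^{-1/2}\,e^{\beta(M_J^--M^-)}\varphi(z_2). \tag{A.4}
$$

We claim that $(1+M^-)/(1+D)\le Cs^2$ with probability at least $1-p^{-s}$. Since $\mathbb Ee^{Q_S/4}=2^{s/2}$, a union bound gives $\mathbb P(M^->14s\log p)\le p^{-s}/2$. This settles the case $\log p\le C_2s$, where $C_2$ is a large absolute constant.

In the other case, fix $T$ and note that $Q_{T\cup\{l\}}-Q_T\ge\{Z_l-\mathbb E(Z_l\mid\mathbf Z_T)\}^2$. Reveal $\mathbf Z_T$, and then the $p-s$ variables $Z_l$, $l\notin T\cup\{j\}$, one at a time. Each has conditional variance at least $1/V$. At each step, the square therefore exceeds $(\log p)/(2V)$ with conditional probability at least $2\bar\Phi(\sqrt{(\log p)/2})\ge p^{-1/2}$. A union bound over $T$ gives
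$$
\mathbb P\{D\le(\log p)/(2V)\}\le p^s\exp\{-(p-s)p^{-1/2}\}\le p^{-s}/2,
$$
and the claim follows.

The event in the claim does not involve $Z_j$. By (A.3), (A.4) and the inequalities $M_{J\cup\{j\}}\le M_J\le M$,
$$
\mathbb Ee^{\beta(M_{J\cup\{j\}}-M)}\le Cs\,\mathbb E\big[e^{\beta(M_J-M)};\mathcal A_j\big]+p^{-s}.
$$
Let $a_k$ be the sum in the lemma. Summing over $j$ and $J$ and using (A.2), we get $a_{k+1}\le Cs^2a_k+1$. Since $a_0=1$, the lemma follows. ∎

### A.2. Proof of Lemma 6.2

We adapt the density argument of Chernozhukov, Chetverikov and Kato (2015). Write $Q_S=|P_S\mathbf g|^2$, where $\mathbf g$ is standard normal and the $P_S$ are distinct orthogonal projections of rank $s$. Ties have probability zero.

Increase $|P_S\mathbf g|$ by $y$, keeping its direction and $\mathbf g-P_S\mathbf g$ fixed. No other $|P_{S'}\mathbf g|$ increases by more than $y$. So the conditional probability that $S$ is the maximizer, given $|P_S\mathbf g|=r$, is nondecreasing in $r$.

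Thus $R^*$ has a density $A(r)e^{-r^2/2}$ on $(0,\infty)$ with $A$ nondecreasing. Since $A(r)\int_r^\infty e^{-y^2/2}dy\le1$, this density is at most the normal hazard rate, and hence at most $r+1$. Integration over $\{r:t\le r^2\le t+x\}$ finishes the proof. ∎

### A.3. Proof of Lemma 6.3

(i) The function $F$ is increasing in each coordinate and commutes with the addition of a constant to all coordinates. This gives the Lipschitz bounds. It also gives $\underline F\le\max W$, because $(1+\delta)W\le W+\delta\max W$. The term $J=\emptyset$ gives $F\ge\max W$.

Let $\beta_0=(1+\delta)V/2$. By Lemma 6.1 and Markov's inequality, with probability at least $1-Cn^{-\delta}$,
$$
\sum_Se^{\beta_0(Q_S-M)}\le K_n:=n(Cs^2)^s,\qquad\sum_{J\ne\emptyset}w^{|J|}e^{\beta_0(M_J-M)}\le n^{-\delta}.
$$
The first bound gives $T_J(Q)\le K_ne^{\theta M+(\theta-\beta_0)(M_J-M)}$. For large $n$ we have $\beta(1-\beta_0/\theta)\ge\beta_0$, and so
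$$
\Psi(Q)\le e^{\beta M}K_n^{\beta/\theta}(1+n^{-\delta}).
$$
As $\log K_n\le Cs\log n$, this yields $F(Q)\le M+Cn^{-\delta}$. Then $F((1+\delta)Q)\ge(1+\delta)M$ yields $\underline F(Q)\ge M-Cn^{-\delta}$.

(ii) Draw $J$ with probability $w^{|J|}T_J^{\beta/\theta}/\Psi$. Then draw $S\supseteq J$ with probability $\pi_{S|J}=e^{\theta W_S}/T_J$. Let $\pi$ be the marginal law of $S$. With expectations taken over $(J,S)$,
$$
F(W+t\Delta)-F(W)=\beta^{-1}\log E\big[\{E(e^{t\theta\Delta_S}\mid J)\}^{\beta/\theta}\big].
$$
Differentiation gives $\partial_SF=\pi_S$ and
$$
\partial_S\partial_{S'}F=\theta\pi_S1\{S=S'\}-(\theta-\beta)E(\pi_{S|J}\pi_{S'|J})-\beta\pi_S\pi_{S'}.
$$
If $c_1,c_2,c_3$ are the conditional cumulants of $\Delta_S$ given $J$, the third derivative in the direction $\Delta$ is
$$
\theta^2Ec_3+3\beta\theta\,\mathrm{Cov}(c_1,c_2)+\beta^2E(c_1-Ec_1)^3.
$$
Since $\beta\le\theta$, the inequalities of Jensen and Hölder give the bounds at $W$. Moving to $\widetilde W$ multiplies each $\pi_S$ by at most $e^8$.

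(iii) Put $\mu_j=\Psi(W)^{-1}\sum_Jw^{|J|}T_{J\cup\{j\}}(W)^{\beta/\theta}$, where $T_J=0$ for $|J|>s$. A set $J'$ arises as $J\cup\{j\}$ in at most $2s$ ways, each with weight at most $w^{|J'|-1}$. Hence $\sum_j\mu_j\le2s/w$.

Since $|e^{\theta\Delta_S}-1|\le e^{\theta x}$,
$$
|T_J(W+\Delta)-T_J(W+\bar\Delta)|\le e^{\theta x}\sum_{j\in B}T_{J\cup\{j\}}(W).
$$
The map $y\mapsto y^{\beta/\theta}$ is increasing and subadditive, and $\Psi(W+\bar\Delta)\ge e^{-2\beta}\Psi(W)$. Therefore
$$
\Big|\frac{\Psi(W+\Delta)}{\Psi(W+\bar\Delta)}-1\Big|\le e^{2\beta}e^{\beta x}\sum_{j\in B}\mu_j.
$$
The claim follows from $1\wedge|\log y|\le2|y-1|$. ∎

### A.4. Proof of Lemma 6.4

(i) Each regressor $\mathbf v_S$ has identity second-moment matrix, and its unit projections have bounded moments of order $\bar q>2$. By the inequalities of Hölder and Markov, there is $C$ such that
$$
\mathbb E\big[\mathbf v_S\mathbf v_S^{\rm T};\,|\mathbf v_S|^2\le Cs\big]\succeq\tfrac34\mathbf I.
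$$
We use the matrix Chernoff bound [Tropp (2012)]. It concerns a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $A$, whose mean has least eigenvalue $\mu$. For $0<t<1$, the least eigenvalue of the sum is below $t\mu$ with probability at most $k\exp\{-(1-t)^2\mu/(2A)\}$.

Applied to the truncated summands, this shows that $G_S\succeq(n/2)\mathbf I$ fails with probability at most $(s+1)e^{-n/(Cs)}$. Since $s^2L\le n^{1/3}$, a union bound over $S$ applies.

Given the design, $\hat{\mathbf b}_S^{\rm T}G_S\hat{\mathbf b}_S$ is the squared norm of a projection of the noise onto a space of dimension at most $s+1$. Use a $1/2$-net with at most $5^{s+1}$ points, the sub-Gaussian Hoeffding inequality, and a union bound over $S$. All these squared norms are then at most $CsL$ with probability at least $1-n^{-2}$. This proves (6.1).

(ii) Let $\mathbf e$ and $\mathbf e'$ be the two noise vectors, centered and scaled to length $\sqrt n$. Put $\hat r=\mathbf e^{\rm T}\mathbf e'/n$. Given the noise, we can write
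$$
n^{-1/2}\sum_ie_i\mathbf X_i=\mathbf Z,\qquad n^{-1/2}\sum_ie_i'\mathbf X_i=\hat r\mathbf Z+(1-\hat r^2)^{1/2}\mathbf Z',
$$
with $\mathbf Z,\mathbf Z'$ independent $N(\mathbf 0,\boldsymbol\Sigma)$. If the noise samples are degenerate, we draw $\mathbf Z,\mathbf Z'$ afresh. With $\hat{\boldsymbol\Sigma}$ the sample covariance, $W_S=\hat\sigma^2\mathbf Z_S^{\rm T}\hat{\boldsymbol\Sigma}_{SS}^{-1}\mathbf Z_S$, and $W'_S$ has the analogous form.

The following hold for all $S$ with probability at least $1-C/n$:

- $Q_S+Q'_S\le CsL$, by a union bound.
- Both sample variances are $1+O(\sqrt{L/n})$, and $\hat r=O(\sqrt{L/n})$, by Bernstein's inequality.
- $\|\boldsymbol\Sigma_{SS}^{-1/2}\hat{\boldsymbol\Sigma}_{SS}\boldsymbol\Sigma_{SS}^{-1/2}-\mathbf I\|\le C\sqrt{sL/n}$.

For the last bound, the singular values of an $(n-1)\times s$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt{n-1}$ with probability at least $1-2e^{-t^2/2}$ [Vershynin (2012), Corollary 5.35]. Since $Q_S^{1/2}$ is a seminorm of $\mathbf Z$, the three bounds imply the claim. ∎

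## Appendix B. Proof of Theorem 4.1

### B.1. Preliminaries

In (4.1) we have $\boldsymbol\Sigma\succeq\lambda\mathbf I$, so the variance inflation factors are at most $V$. For independent centered $Y_j$ of total variance one, the Fuk–Nagaev inequality [Petrov (1995), Chapter 2] gives
$$
\mathbb P\Big(\Big|\sum_jY_j\Big|\ge x\Big)\le\sum_j\mathbb P(|Y_j|\ge x/q)+2(eq/x^2)^q.
$$
Since $\sum_j|a_j|^q\le1$ for a unit vector $(a_j)$, the tail bound in Condition 2.2 follows in all four cases.

Let $\mathbf e$ be the noise vector, centered and scaled to length $\sqrt n$, and let $\mathbb X$ be the design matrix. For every $s$-sparse $\boldsymbol\alpha$,
$$
n\hat R_n^2\ge n-|\mathbf e-\mathbb X\boldsymbol\alpha|^2. \tag{B.1}
$$

Define $x$ by $\bar\Phi(x)=1/N$, so that $x^2\sim2\log N$. We will use $\bar\Phi(y)\le N^{-1}e^{-(y^2-x^2)/2}$ for $y\ge x$. If $V=1$ and $m=s$, this gives $\mathbb E(Z_j^2-x^2)_+\le4/N$. Hence
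$$
R^{*2}\le sx^2+\sum_{j\le p}(Z_j^2-x^2)_+=sx^2+O_{\mathbb P}(s). \tag{B.2}
$$

The next lemma is Cramér's change of measure.

**Lemma B.1.** *Let $N\to\infty$. For each $n$, let the $Y_i$ be independent and bounded by a fixed constant, with*
$$
\Big|\sum\mathbb EY_i\Big|+\Big|\sum\mathrm{Var}\,Y_i-x^2\Big|+\sum\mathbb E|Y_i|^3=o(x). \tag{B.3}
$$
*Put $\Gamma=\sum\log\mathbb Ee^{Y_i}-x^2/2$. If $z=o(x)$, then $\mathbb P(\sum Y_i\ge x^2+z)\ge e^{\Gamma-z}/(CN)$ for large $n$.*

*Proof.* Tilt the law of each $Y_i$ by $e^{Y_i}$. Its mean becomes $\mathbb EY_i+\mathrm{Var}\,Y_i+O(\mathbb E|Y_i|^3)$, and its variance becomes $\mathrm{Var}\,Y_i+O(\mathbb E|Y_i|^3)$. Its third absolute central moment is $O(\mathbb E|Y_i|^3)$.

By the Berry–Esseen theorem, the tilted probability that $\sum Y_i\in[x^2+z,\,x^2+z+1]$ is at least $1/(Cx)$. Undoing the tilt gives the lower bound $e^{\Gamma-z}e^{-x^2/2}/(Cx)$. Finally, $e^{-x^2/2}/x\ge1/N$. ∎

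We apply the lemma to a column $\mathbf U=(U_1,\dots,U_n)$ of i.i.d. copies of $U$. Given $\mathbf r\in\mathbb R^n$ and $\gamma>0$, put
$$
b=\frac{x}{\gamma\sqrt n},\qquad Y_i=\gamma br_iU_i-\frac{\gamma b^2}{2}(U_i^2-1).
$$
Then
$$
|\mathbf r|^2-|\mathbf r-b\mathbf U|^2=2b\sqrt n\,x-nb^2+\frac2\gamma\Big(\sum_iY_i-x^2\Big). \tag{B.4}
$$

### B.2. Case (a)

Choose $\kappa'<\kappa$ such that $4\eta_0:=\kappa'V-q(1-c)/2>0$.

***Step 1: One good column.*** Let $\gamma\to V$. Suppose that, for some index $i_0$,
$$
\big||\mathbf r|^2-n\big|\le\sqrt n,\qquad|\mathbf r|_\infty\le\log n,\qquad r_{i_0}^2\ge2\kappa'\log n. \tag{B.5}
$$
Call $\mathbf U$ *good* if

1. $|U_i|\le n^{1/q}$ for all $i\ne i_0$;
2. $|r_{i_0}-bU_{i_0}|\le1$;
3. $\sum_iY_i\ge x^2+\eta_0\log n$.

The first requirement has probability bounded away from zero. By the form of the $t_q$ density, the second has probability at least $b^q(\log n)^{-q-1}/C=n^{-q(1-c)/2+o(1)}$. It implies
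$$
Y_{i_0}\ge\gamma(r_{i_0}^2-1)/2\ge(\kappa'V-\eta_0)\log n.
$$

Given the first requirement, the $U_i$ with $i\ne i_0$ are i.i.d. and symmetric, with
$$
\mathbb EU_i^2=1-O(n^{2/q-1}),\qquad\mathbb E|U_i|^3\le n^{(3/q-1)_++o(1)}.
$$
Since $c<\min(1/3,1-2/q)$, each of
$$
bn^{1/q},\qquad x^2n^{2/q-1},\qquad x^2n^{-1/2},\qquad nb^3\,\mathbb E|U_i|^3
$$
is bounded by a negative power of $n$. So the $Y_i$ with $i\ne i_0$ are bounded, the left side of (B.3) is $o(1)$ for them, and $\Gamma=o(1)$.

Apply Lemma B.1 to these variables with $z=-(\kappa'V-2\eta_0)\log n$. It shows that $\mathbf U$ is good with probability at least $n^{2\eta_0-o(1)}/N$, uniformly under (B.5). A block of $N$ columns therefore contains a good one with probability at least $1-\exp(-n^{\eta_0})$.

By the tail assumption on the noise, $|\mathbf e|_\infty=O_{\mathbb P}(\sqrt{\log n})$. Also, for fixed $\kappa''\in(\kappa',\kappa)$, at least $s$ entries satisfy $e_i^2\ge2\kappa''\log n$ with probability tending to one.

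***Step 2: Independent covariates.*** Let $V=\gamma=1$, and start from $\mathbf r=\mathbf e$. Go through the $s$ blocks in turn, using a different large entry of $\mathbf e$ as $i_0$ each time. Take a good column of the block, and replace $\mathbf r$ by $\mathbf r-b\mathbf U$. The current $\mathbf r$ is independent of the next block. By (B.4), each step lowers $|\mathbf r|^2$ by at least $x^2+2\eta_0\log n$.

A step changes the entries other than $i_0$ by at most $bn^{1/q}$, and $sbn^{1/q}\to0$. So (B.5) persists unless $|\mathbf r|^2$ falls below $n-\sqrt n$. If it does, we stop, noting that $\sqrt n\ge s(x^2+2\eta_0\log n)$. In either case, (B.1) gives
$$
n\hat R_n^2\ge s(x^2+2\eta_0\log n)
$$
with probability tending to one. In view of (B.2), we obtain (4.2) with $t_n=s(x^2+\eta_0\log n)$.

***Step 3: Correlated blocks.*** Let $V>1$. The Gaussian vector is then a two-level random energy model [Derrida (1985)]. Define $y$ by $\bar\Phi(y)=1/m$, so that $x/y\sim\sqrt{\log n}$. Put
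$$
R_0=\sqrt{1-\lambda}\,y+\sqrt\lambda\,x.
$$

Write $Z_{(k,j)}=\sqrt{1-\lambda}\,g_k+\sqrt\lambda\,g_{kj}$ with independent standard normal variables. Fix $A>0$ and let $y'=y+A/y$. Then $\mathbb P(\max_kg_k>y')\le e^{-A}$. Consider the pairs $(k,j)$ with $g_k\le y'$ and $Z_{(k,j)}>\sqrt{1-\lambda}\,y'+\sqrt\lambda\,x$. Substituting $g_k=y'-t$, we find that their expected number is at most
$$
\int_0^\infty(y+1)\,e^{yt}\,e^{-xt\sqrt{V-1}}\,dt\to0.
$$
The same applies to $-\mathbf Z$. Hence $R^*\le R_0+O_{\mathbb P}(1/y)$, that is,
$$
R^{*2}\le R_0^2+O_{\mathbb P}(\sqrt{\log n}). \tag{B.6}
$$

In the sample, let $\boldsymbol\zeta_k\in\mathbb R^n$ be the factor of block $k$. Choose the $k$ that maximizes $\mathbf e^{\rm T}\boldsymbol\zeta_k/\sqrt n$. This maximum of $m$ independent standard normal variables is $y+O_{\mathbb P}(1/y)$. A union bound over blocks gives $|\boldsymbol\zeta_k|^2=n+O_{\mathbb P}(x\sqrt n)$ and $|\boldsymbol\zeta_k|_\infty=O_{\mathbb P}(x)$.

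Put $\mathbf r=\mathbf e-R_0\sqrt{(1-\lambda)/n}\;\boldsymbol\zeta_k$. Since $x^3=o(\sqrt n)$, we have $|\mathbf r-\mathbf e|_\infty=o_{\mathbb P}(1)$ and
$$
n-|\mathbf r|^2=2R_0\sqrt{1-\lambda}\,y-(1-\lambda)R_0^2+O_{\mathbb P}(\sqrt{\log n}).
$$
So (B.5) holds with probability tending to one, and $\mathbf r$ is independent of all the $U$'s.

Apply Step 1 in block $k$ with $b=R_0\sqrt{\lambda/n}$. Here $\gamma=x/(R_0\sqrt\lambda)\to V$. For a good column, $\mathbf r-b\mathbf U$ equals $\mathbf e$ minus $R_0/\sqrt n$ times the corresponding covariate. Adding (B.4) to the last display and using (B.1), we get
$$
n\hat R_n^2\ge R_0^2+(\eta_0/V)\log n
$$
with probability tending to one. Together with (B.6), this proves (4.2).

### B.3. Case (b)

Here $\nu=\kappa V$ and $R^{*2}\le\{2\lambda d+o_{\mathbb P}(1)\}\log n$. Since $d>d^*$, we can choose $d'\in(d,\nu)$ with $1-d'/\nu+d>q/2$.

With probability tending to one, there are $n^{1-d'/\nu+o(1)}$ rows with $\varepsilon_i^2\ge2\lambda d'\log n$. In these rows, each entry of the $n\times N$ matrix of $U$'s exceeds $\sqrt n\log n$ in absolute value with probability $n^{-q/2+o(1)}$. So such an entry exists with probability tending to one. Let $(i,j)$ be the first one in a fixed order.

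Given the noise and this position, the other entries of column $j$ of the design are independent and symmetric, with variances at most one. Hence
$$
\sum_{l\ne i}X_{lj}^2=O_{\mathbb P}(n),\qquad\sum_{l\ne i}e_lX_{lj}=O_{\mathbb P}(\sqrt n),
$$
while $|X_{ij}|/\sqrt n\to\infty$ in probability. It follows that
$$
n\hat R_n^2\ge\frac{(\sum_le_lX_{lj})^2}{\sum_lX_{lj}^2}=e_i^2\{1+o_{\mathbb P}(1)\}\ge\{2\lambda d'+o_{\mathbb P}(1)\}\log n.
$$
This proves (4.2) with $t_n=\lambda(d+d')\log n$.

### B.4. Cases (c) and (d)

Take $\gamma=1$ and $\mathbf r=\mathbf e$, and condition on the noise. We show that $N\,\mathbb P(\sum Y_i\ge x^2+\log n)\to\infty$ in probability. By (B.1) and (B.4), this implies $n\hat R_n^2\ge x^2+2\log n$ with probability tending to one. Then (B.2) gives (4.2) with $t_n=x^2+\log n$.

In case (c), we have $\mathbb EY_i=0$, $\sum r_i=0$ and $nb^4\to0$. Hence $\sum\mathrm{Var}\,Y_i=x^2+o(1)$ and $\sum\mathbb E|Y_i|^3=O(nb^3)=o(x)$. Moreover,
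$$
\Gamma=\tfrac16b^3\,\mathbb EU^3\sum_ir_i^3+o(1)\ge n^{(3c-1)/2}/C
$$
with probability tending to one. Lemma B.1 with $z=\log n$ gives the claim.

In case (d), let the noise equal $\pm A$ with probability $1/(2A^2)$ each, and zero otherwise, where $A\ge1$. Condition on the event that $|bU_i|\le2A$ for all $i$. The $Y_i$ are then bounded, and
$$
\mathbb EU_i^2=1-O(b^{q-2}),\qquad\mathbb E|bU_i|^3=O(b^q).
$$
The left side of (B.3) is thus $O(nb^q)$. This is $o(x)$ because $c<(q-2)/(q-1)$. Multiplying the conclusion of Lemma B.1 by the probability of the conditioning event, we obtain
$$
N\,\mathbb P\Big(\sum Y_i\ge x^2+\log n\Big)\ge\frac{e^{\Gamma'}}{Cn},\qquad\Gamma'=\sum_i\log\mathbb E\big[e^{Y_i};\,|bU_i|\le2A\big]-\frac{x^2}2.
$$

By the symmetry of $U$, we have $\Gamma'=\sum_i\mathbb E\psi_{r_i}(b|U|)+O(nb^4)$, where
$$
\psi_r(y)=\cosh(ry)\,e^{-y^2/2}\,1\{y\le2A\}-1-(r^2-1)y^2/2.
$$
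This function is $O(y^4)$ at zero and $O(y^2)$ at infinity. The density of $|U|$ is asymptotic to $c_qy^{-q-1}$ and is bounded by a multiple of it. Also, $\max_i|r_i-\varepsilon_i|=o_{\mathbb P}(1)$. Dominated convergence and the law of large numbers give
$$
\Gamma'=c_q\,nb^q\{\mathbb E\,\mathcal I(\varepsilon)+o_{\mathbb P}(1)\},\qquad\mathcal I(r)=\int_0^\infty\psi_r(y)\,y^{-q-1}dy.
$$

For $y\le1$ we have $\psi_r(y)\ge-r^2y^4/4$. For $y>1$, keep the positive first term of $\psi_r$ only on $[A,A+1]$. With $C$ depending only on $q$, this gives
$$
\mathcal I(0)\ge-C,\qquad\mathcal I(\pm A)\ge\tfrac12e^{(A^2-1)/2}(A+1)^{-q-1}-CA^2.
$$
So $\mathbb E\,\mathcal I(\varepsilon)>0$ for large $A$. Since $c>1-2/q$, the factor $nb^q$ grows as a positive power of $n$, and the claim follows. ∎

## Appendix C. Proof of Corollary 5.1

(i) The function $\omega_n(\cdot)$ is nondecreasing, so Theorems 3.1 and 3.2 both apply. For each small $\eta>0$, with probability tending to one, $\hat q_\alpha$ lies between the upper $(\alpha\pm\eta)$-quantiles of the continuous law of $R^*$. The claim follows from $\rho_n\to0$.

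(ii) Given the design, $R_n^{\rm MB}$ is the largest absolute value of at most $p=N$ standard normal variables. Hence its square exceeds $x^2+t$ with conditional probability at most $2e^{-t/2}$. So $\hat q_\alpha^2\le x^2+O(1)$. This also holds for $R_n^{\rm CMB}$, because $x^2=o(\sqrt n)$. In each of the cases concerned, Appendix B shows that $n\hat R_n^2-x^2\to\infty$ in probability.

(iii) A random sign satisfies Condition 2.1 with $\kappa=1/V$, for which $\nu=1$. Corollary 3.1(i) gives $\rho_n\to0$, and so $\mathbb P(n\hat R_n^2\le t_n)\to1$.

The multipliers form a noise sample with tail constant one. The square of either bootstrap statistic equals $1+O_{\mathbb P}(n^{-1/2})$ times the value of $n\hat R_n^2$ for that sample. By (4.2) and $t_n\le\sqrt n$, it exceeds $t_n$ with probability tending to one. Hence $\mathbb P(\hat q_\alpha^2>t_n)\to1$ and $\alpha_n\to0$. ∎
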